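\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\hM}{\widehat{M}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Rd}{Rd}

\title{\bf Sparse Gaussian Mixtures with Unknown Covariances: Polynomial-Time Rates and Low-Degree Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider $n$ observations from a mixture of $K$ Gaussians in $\R^p$ with $s$-sparse centers and unknown covariance matrices of bounded spectrum. For large $n$, the mean matrix can be estimated with squared error $O(\log K)$ per observation. We ask what an efficient method can achieve. Put $d=\min(p,s^2)$. Suppose that $K$ and $\log p$ are $d^{o(1)}$, and that $n=d^a$ with $q<a<q+1$ for an integer $q\ge1$. When the covariances may differ between clusters, we give a polynomial-time estimator with error $O(K^{1/q}\log^2K)$, without separation or balance conditions. For large $K$, we prove that every low-degree polynomial estimator has worst-case error $\Omega(K^{1/q})$. Any estimator that beats this bound solves a testing problem which we prove hard for low-degree polynomials and for statistical queries. When the clusters share one covariance, $K$ is large but fixed, $p\ge s^2$ and the centers have bounded entries, the rate in the same sense is the largest dimension of an exactly Euclidean subspace of $\ell_{2q}^K$, up to factors depending only on $q$ in the rate and in $K$. A new cubature rule shows that this dimension is at least of order $K^{2/(3q)}$.
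\end{abstract}

\section{Introduction}

The groups in a high-dimensional data set often differ in only a few of the measured features, and the usual model for such data is a Gaussian mixture with sparse centers. Yao, Xie and Xu \cite{YXX} studied this model with a growing number $K$ of clusters and an unknown noise covariance of bounded spectrum. Under growth conditions that include $K\log n\lesssim\log p$, they obtained the minimax rate $s\log p+n\log K$ for the $p\times n$ mean matrix in squared Frobenius norm. Because constrained least squares is intractable, they proposed a spike-and-slab posterior that contracts at this rate, together with a Gibbs sampler. They did not bound the time the sampler needs. The question behind their construction therefore remains: can this rate be attained efficiently, and if not, which rate can?

Computational gaps in sparse clustering have mostly been studied for isotropic noise. For two clusters, there is evidence that efficient methods need about $\min(p,s^2)$ observations to work at constant separation \cite{BB,LWB}. Even, Giraud and Verzelen \cite{EGV} extended the low-degree evidence to many clusters. Up to logarithms, these barriers vanish once $n$ exceeds a fixed polynomial in $s$ and $K$. With identity covariance and polynomially many observations, there are also polynomial-time algorithms for clustering near the optimal separation and for density estimation \cite{LL,DK,TH}. For an unknown common covariance and fixed $K$, statistical rates are studied in \cite{Bui}.

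Unknown covariances make computation harder. Moment methods \cite{HL,KSS} cluster mixtures with comparable weights at separation $K^{O(1/q)}$ from $(pK)^{O(q)}$ observations, and a sparse counterpart is given in \cite{DKKPP}. The closest lower bound is due to Diakonikolas, Kane, Pittas and Zarifis \cite{DKPZ}. For dense centers and a common unknown covariance, they showed that statistical query algorithms have complexity $p^{\Omega(1/\epsilon)}$ at separation $K^\epsilon$, and they found the correct exponent at separation of order $\sqrt K$. To our knowledge, the exact trade-off between sample size and accuracy was not known beyond that case.

This paper makes three contributions. Let $d=\min(p,s^2)$, and take $K$ and $\log p$ to be $d^{o(1)}$. First, for cluster-specific covariances we find the trade-off at every order. For $n=d^a$ with $a>1$ not an integer, the error per observation is
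\[
K^{1/\lfloor a\rfloor}
\]
up to a factor $\log^2K$. The upper bound is attained in polynomial time, and the lower bound holds for low-degree polynomials. The rate is thus a staircase with infinitely many steps, none of which reaches the minimax rate $\log K$. The same staircase governs the squared separation needed for clustering.

Second, for the common covariance model of \cite{YXX}, with $K$ fixed, bounded entries and $p\ge s^2$, we show that the rate is determined by isometric embeddings of $\ell_2^r$ into $\ell_{2q}^K$, where $q=\lfloor a\rfloor$. Third, we construct such embeddings with $K=O(r^{q+\lfloor q/2\rfloor})$. For $q\ge3$ this improves on $O(r^{2q-1})$ \cite{Kup}, the best general bound known to us. The lower bounds concern restricted classes of algorithms. For arbitrary polynomial-time algorithms they are evidence of hardness and not a proof.

Section 2 describes the model and states the lower bound and the main estimator. Section 3 treats the common covariance model and the mis-clustering error. Section 4 lists what remains open. The proofs are in the appendices.

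\medskip\noindent\textbf{Notations:}
For a matrix $A$ with $n$ columns $A_i$, write $\|A\|_n^2=\|A\|_F^2/n$, and let $\langle\cdot,\cdot\rangle_n$ be the corresponding inner product. The Euclidean norm is $\|\cdot\|$ and $[n]=\{1,\dots,n\}$. Constants $c,C$, with or without subscripts, and those implicit in $O(\cdot)$ and $\asymp$, are positive and depend only on $q$. Throughout, $K\ge2$, $p\ge3$, $1\le s\le p$ and $d=\min(p,s^2)$. Running time counts arithmetic operations, with semidefinite programs and singular value decompositions treated as polynomial-time primitives.

\section{Model}

\subsection{Gaussian mixtures with unknown covariances}

We observe $Y=M+E\in\R^{p\times n}$, where
\[
M_i=\mu_{z_i},\qquad E_i\sim N(0,\Sigma_{z_i})\ \text{ independently},\qquad z\in[K]^n .
\]
Let $\Theta_K$ be the set of parameters for which $\mu_1,\dots,\mu_K$ are supported on a common set of at most $s$ coordinates and $\frac12I\preceq\Sigma_k\preceq2I$ for all $k$. Clusters may be empty. Let $\Theta_K^{=}\subset\Theta_K$ be the subset on which $\Sigma_1=\dots=\Sigma_K$. The risk of an estimator $\hM$ is $\E\|\hM-M\|_n^2$.

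For fixed subspaces $T_1,\dots,T_N$ of $\R^{p\times n}$ of dimension at most $m$, Gaussian concentration gives
\begin{equation}\label{eq:sub}
\PP\Big\{\max_j\|P_{T_j}E\|_F>C\big(\sqrt m+\sqrt{\log N}+x\big)\Big\}\le e^{-x^2},\qquad x>0,
\end{equation}
where $P_T$ denotes orthogonal projection. The error of constrained least squares lies in one of $K^n\binom ps$ subspaces of dimension at most $sK+1$. Its risk over $\Theta_K$ is therefore at most $C\{\log K+(sK+s\log p)/n\}$. This is $O(\log K)$ in the regime
\begin{equation}\label{eq:regime}
d\to\infty,\qquad K+\log p=d^{o(1)},\qquad n=d^{a+o(1)},\qquad q<a<q+1,
\end{equation}
where $q\ge1$ is an integer. We compare our bounds in this regime.

\subsection{Computational lower bound}

For $0\le\eta<1$, let $\rho_q(K,\eta)$ be the largest $r$ for which there are $x_1,\dots,x_K\in\R^r$ with
\begin{equation}\label{eq:rho}
\Big|\sum_{k=1}^K\langle x_k,v\rangle^{2q}-1\Big|\le\eta\qquad\text{for all unit }v\in\R^r .
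\end{equation}
Such vectors span $\R^r$, so $r\le K$. The number $\rho_q(K)=\rho_q(K,0)$ is the largest dimension of a subspace of $\ell_{2q}^K$ that is isometric to a Euclidean space.

We use two standard models of efficient computation. The first consists of polynomials of low degree in the entries of $Y$ \cite{KWB,SW}, for which degree polylogarithmic in $np$ is the usual proxy for polynomial time. In the second, an algorithm adaptively submits statistical queries $\phi:\R^p\to[-1,1]$ and receives the mean of each up to a given tolerance.

\begin{theorem}\label{thm:lower}
Fix $q\ge1$ and $\epsilon\in(0,1)$, and put $\gamma=\epsilon/(20q+20)$. Let $n,d\to\infty$ with $n\le d^{q+1-\epsilon}$ and $K_0\le K\le d^\gamma$, where $K_0$ depends only on $q$. Let
\[
(\Theta,r_K)=\big(\Theta_K,\;K^{1/q}\big)\qquad\text{or}\qquad
(\Theta,r_K)=\Big(\Theta_K^=,\;\rho_q\big(\lfloor K/(2q+2)\rfloor\big)\Big).
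\]
There is a finite family of mixtures $P_U$, with components permitted by $\Theta$ and centers in $[-1,1]^p$, that has the following properties for large $n$ and $d$. Under $\PP_1$, draw $U$ uniformly and then $n$ independent observations from $P_U$. Under $\PP_0$, let $M=0$ and let all covariances equal $I$.
\begin{enumerate}
\item[(a)] If the entries of $\hM$ are polynomials in $Y$ of degree at most $d^\gamma$, then
\[
\max_{j\in\{0,1\}}\E_j\|\hM-M\|_n^2\ge c\,r_K .
\]
\item[(b)] Uniformly over polynomials $f$ of degree at most $d^\gamma$, we have $|\E_1f-\E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}$.
\item[(c)] An algorithm that distinguishes $N(0,I_p)$ from every $P_U$ with probability at least $2/3$, using statistical queries of tolerance $n^{-1/2}$, needs more than $\exp(d^\gamma)$ queries.
\item[(d)] Let $\hM$ be any estimator, possibly randomized, such that $\|\hM-M\|_n^2\le c\,r_K$ with probability at least $0.99$ under both $\PP_0$ and $\PP_1$. Then thresholding $\|\hM\|_n$ tests $\PP_0$ against $\PP_1$ with total error at most $0.1$.
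\end{enumerate}
\end{theorem}

The proof hides an $r$-dimensional mixture that shares its first $2q+1$ moments with a standard Gaussian, following the method of \cite{DKS}. The difficulty is to do this with only $O(r^q)$ components, although there are about $r^{2q+1}$ moment equations. Dual BCH codes give sample spaces of the right size. However, a weighted sum of independent signs has a negative fourth cumulant, so centers built linearly from the code cannot suffice. We let the variances also depend linearly on the code bits and show that all unwanted cumulants can then be cancelled at once.

\begin{remark}
Take $n=s^3$, $K=\lceil\log s\rceil$ and $p=n^K$. These sequences satisfy the growth conditions of \cite{YXX}, and they satisfy \eqref{eq:regime} with $q=1$. Since $\rho_1(K)=K$, the barrier over $\Theta_K^=$ has order $K$, while the minimax risk is $O(\log K)$. By (d), one draw from any posterior that contracts at the minimax rate under $\PP_0$ and $\PP_1$ solves the testing problem in (b) and (c). By Theorem \ref{thm:cub} below, the same holds with any fixed larger power of $s$ in place of $s^3$.
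\end{remark}

\subsection{Upper bound and a polynomial-time estimator}\label{sec:est}

Let $\cM_K$ be the set of $p\times n$ matrices with at most $K$ distinct columns, each of them $s$-sparse. Given a matrix $A$, apply a constant-factor $K$-means approximation \cite{JV} to its columns, and keep the $s$ entries of largest magnitude in each center. This defines $\Rd(A)\in\cM_K$. By the triangle inequality, for an absolute constant $C_0\ge1$,
\begin{equation}\label{eq:round}
\|\Rd(A)-M\|_n\le C_0\|A-M\|_n\qquad\text{for all }M\in\cM_K .
\end{equation}

Let $\cX$ be the set of positive semidefinite $p^q\times p^q$ matrices $X$ whose entries are invariant under all permutations of their $2q$ indices, with $\tr X\le1$ and $\sum_{I,J}|X_{IJ}|\le(2s)^q$. Call a linear functional $\cL$ on polynomials in $v\in\R^p$ of degree at most $2q$ \emph{positive} if $\cL(f^2)\ge0$ whenever $\deg f\le q$. Let $\cC_q$ be the set of $W\in\R^{p\times n}$ for which some $X\in\cX$ and some positive $\cL_1,\dots,\cL_n$ satisfy
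\begin{equation}\label{eq:C}
W_i=\cL_i(v),\qquad \cL_i\big(v^{\otimes q}(v^{\otimes q})^T\big)\preceq X\quad(i\in[n]),\qquad \frac1n\sum_i\cL_i(1)\le1 .
\end{equation}
This set is convex and symmetric, and it has a semidefinite description of size $(np^q)^{O(1)}$.

Put $\Lambda=CK^{1/(2q)}\log K$, $R_0=5C_0\sqrt p$, $J=\lceil\log_2R_0\rceil$ and $M^0=\Rd(Y)$. For $j=0,\dots,J-1$, let $\widehat Z$ minimize $\|Y-M^j-Z\|_n^2$ over $Z\in\Lambda R_j\cC_q$ up to an additive error of $1$, and set
\[
M^{j+1}=\Rd(M^j+\widehat Z),\qquad R_{j+1}=R_j/2+C_1\Lambda .
\]
Here $C$ and $C_1$ are large constants. Output $\hM=M^J$ if $\|Y-M^J\|_n\le R_J+5\sqrt p$, and $\hM=M^0$ otherwise.

\begin{theorem}\label{thm:upper}
Let $q\ge1$ and $n\ge(d\log^2p)^q$. The estimator $\hM\in\cM_K$ is computed from $(Y,q,s,K)$ in time $(np^q)^{O(1)}$ and satisfies
\[
\sup_{\Theta_K}\E\|\hM-M\|_n^2\le CK^{1/q}\log^2K .
\]
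\end{theorem}

In regime \eqref{eq:regime}, Theorems \ref{thm:lower} and \ref{thm:upper} agree over $\Theta_K$ up to the factor $\log^2K$. The key step of the upper bound concerns the residual $M-M^j$. It can have $K^2$ distinct columns, and treating them separately would give the rate $K^{2/q}$. We instead express all of them through the $O(K)$ edges of a sparse spanner on the true and estimated centers.

\begin{remark}
Dominating all fitted vectors by one moment matrix is an idea of \cite{CSV,KSS}, and the entrywise $\ell_1$ constraint is that of \cite{AEJL}. For dense centers, the exponent $1/q$ is the one that the moment method of \cite{KSS} suggests. Theorem \ref{thm:upper} attains it with no condition on cluster sizes, separation or the norms of the centers, and with a sample size that does not depend on $K$.
\end{remark}

\section{Further Theoretical Properties}

\subsection{A common covariance matrix}

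With a common covariance, the cumulants of order at least three do not involve the noise. This leads to an upper bound in terms of the quantity that appears in the second case of Theorem \ref{thm:lower}.

\begin{theorem}\label{thm:common}
Let $q\ge1$ and $L\ge1$. Suppose that, for a large enough constant $C_2$,
\[
\eta:=C_2(KL)^{2q}(s\log p)^q/\sqrt n\le1/2 .
\]
Given $(Y,q,s,K,L)$ and an integer $r\ge\rho_q(K,\eta)$, one can compute in time $(npK)^{O(1)}$ an estimator whose risk is at most $Cr$ at every parameter in $\Theta_K^=$ with centers in $[-L,L]^p$. Moreover, there is $\eta_0(q,K)>0$ such that $\rho_q(K,\eta)=\rho_q(K)$ for $\eta\le\eta_0(q,K)$.
\end{theorem}

The estimator finds the subspace spanned by the cumulant tensors of orders $3,\dots,2q$. This subspace has dimension $O(K)$, so moments of much higher order can be used inside it. On its complement, the centers have nearly Gaussian moments, which confines them to about $\rho_q(K,\eta)$ dimensions.

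Fix $K\ge K_0$ and $L$, and consider regime \eqref{eq:regime} with $p\ge s^2$. Then $\eta\to0$. The polynomial-time upper bound is $C\rho_q(K)$ and the low-degree lower bound is $c\rho_q(\lfloor K/(2q+2)\rfloor)$, with constants that do not depend on $K$ or $L$. The next theorem bounds this rate.

\begin{theorem}\label{thm:cub}
For all $q,r\ge1$, there is a distribution on at most $Cr^{q+\lfloor q/2\rfloor}$ points of $\R^r$ whose moments of degree at most $2q+1$ are those of $N(0,I_r)$. Furthermore,
\[
cK^{1/(q+\lfloor q/2\rfloor)}\le\rho_q(K)\le CK^{1/q}.
\]
\end{theorem}

The upper bound on $\rho_q$ and the link with cubature are classical \cite{LV}. The use of BCH codes in cubature follows \cite{Kup}. Our construction uses one code for the signs and a second code, of half the strength, for their magnitudes.

\begin{remark}
Kuperberg \cite{Kup} gives positive Gaussian cubature rules of degree five with $O(r^2)$ points, so $\rho_2(K)\asymp\sqrt K$. For $q=1,2$, Theorems \ref{thm:lower} and \ref{thm:upper} therefore agree over $\Theta_K^=$ up to $\log^2K$ throughout regime \eqref{eq:regime}. For general $q$, order $r^q$ points suffice if negative weights are allowed \cite{Dil}, but such rules do not define mixtures. The quantity $K^{1/q}$ is also the order of the largest dimension of a subspace of $\ell_{2q}^K$ within distortion $2$ of Euclidean space \cite{FLM}. The two covariance models thus correspond to approximately and exactly Euclidean subspaces of the same normed space.
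\end{remark}

\subsection{Mis-clustering error}

Let $d_H(\hat z,z)$ be the fraction of misassigned observations, minimized over permutations of the labels. Let $\Delta$ be the smallest distance between two centers, and let $n_{\min}$ and $n_{\max}$ be the extreme cluster sizes.

\begin{theorem}\label{thm:clust}
(a) In the setting of Theorem \ref{thm:upper}, suppose that all $K$ clusters are nonempty and $\Delta>0$. Let $\hat z$ group together equal columns of $\hM$. Then
\[
\E\,d_H(\hat z,z)\le C\,\frac{n_{\max}}{n_{\min}}\,\frac{K^{1/q}\log^2K}{\Delta^2}.
\]
(b) In the case $\Theta=\Theta_K$ of Theorem \ref{thm:lower}, the mixtures $P_U$ can be chosen with at least $2^{-q}K$ components, equal weights and $\Delta^2\ge cK^{1/q}$. If also $n\ge Ks\log p$, then any $\hat z\in[K]^n$ with $\PP_1\{d_H(\hat z,z)\le c\}\ge0.99$ can be turned in polynomial time into a test of $\PP_0$ against $\PP_1$ with total error at most $0.1$.
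\end{theorem}

\section{Discussion}

An unknown covariance of bounded spectrum does not change the minimax rate, but it costs low-degree methods a power of $K$ at every polynomial sample size. For cluster-specific covariances we have found that power. For a common covariance and fixed $K$, we have reduced the rate to $\rho_q(K)$. We have not determined the order of $\rho_q(K)$ for $q\ge3$; its exponent lies between $2/(3q)$ and $1/q$.

Other questions remain. We do not know whether the factor $\log^2K$ is needed. The bounds do not describe the transitions at $n\approx d^q$, and they are not shown to agree when $K$ is a large power of $d$. A reduction from a standard average-case problem would strengthen the evidence of hardness.

\appendix

\section{Proofs for Section 2}

\subsection{Auxiliary lemmas for the lower bound}

We use the following facts about dual BCH codes \cite{MS,ABI}. Let $F$ be the field with $2^m$ elements, and let $a_0\in\{0,1\}$ and $a_1,\dots,a_q\in F$ be uniform and independent. The $2^m$ signs
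\begin{equation}\label{eq:bch}
(-1)^{a_0+\mathrm{Tr}(a_1x+a_2x^3+\dots+a_qx^{2q-1})},\qquad x\in F,
\end{equation}
are uniform and $(2q+1)$-wise independent, on a sample space of $2^{mq+1}$ points. By the Carlitz--Uchiyama bound, two distinct sample points give sign vectors that differ in at least $2^{m-1}-(q-1)2^{m/2}$ places.

The first lemma is in the spirit of the averaging theorem of \cite{SZ}.

\begin{lemma}\label{lem:semi}
Let $0<l_1<\dots<l_m$. Suppose that $\cS\subset\R^m$ is closed under addition and under the maps $T_\lambda=\mathrm{diag}(\lambda^{l_1},\dots,\lambda^{l_m})$, $\lambda>0$. If every coordinate takes both positive and negative values on $\cS$, then $\cS=\R^m$.
\end{lemma}

\begin{proof}
Given $u\ne0$, let $j$ be the last index with $u_j\ne0$, and take $x\in\cS$ with $u_jx_j<0$. Then $\langle u,T_\lambda x\rangle<0$ for large $\lambda$. By compactness of the sphere, some finite subset of $\cS$ lies in no closed half-space bounded by a hyperplane through the origin. Its convex cone is therefore $\R^m$. Rounding coefficients to positive integers shows that every point of $\R^m$ is within a fixed distance $h$ of $\cS$.

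Choose a basis $x_1,\dots,x_m$ in $\cS$. The map $(\lambda_i)\mapsto\sum_iT_{\lambda_i}x_i$ has the invertible Jacobian $\mathrm{diag}(l_j)[x_1,\dots,x_m]$ at $(1,\dots,1)$. So $\cS$ contains a ball $B(x_0,\delta)$, and hence $B(Nx_0,N\delta)$ for every integer $N\ge1$. Take $N\delta>h$. Given $y\in\R^m$, choose $x\in\cS$ within $h$ of $y-Nx_0$. Then $y-x\in\cS$, so $y\in\cS$.
\end{proof}

\begin{lemma}\label{lem:sign}
Let $F_l(\alpha,\beta)$ be the coefficient of $u^l$ in $\log\cosh(\alpha u+\beta u^2)$. For every $l\ge3$, $F_l$ takes both signs on $\{\alpha\ne0,\ \beta\ge0\}$.
\end{lemma}

\begin{proof}
The product formula for $\cosh$ gives $\log\cosh y=\sum_kb_ky^k$, where $b_k=0$ for odd $k$ and, for even $k\ge2$,
\[
b_k=(-1)^{k/2-1}\frac2k\Big(\frac2\pi\Big)^k\zeta_k,\qquad \zeta_k=\sum_{j\text{ odd}}j^{-k}\in(1,\pi^2/8].
\]
Thus $F_l(\alpha,\beta)=\sum_{j\le l/2}b_{l-j}\binom{l-j}j\alpha^{l-2j}\beta^j$. For odd $l$, this polynomial is odd in $\alpha$, and it is nonzero because $b_{l-1}\ne0$. For even $l\ge4$,
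\[
\frac{F_l(1,\beta)}{b_l}=\sum_{0\le i\le l/4}(-1)^iA_i\frac{\zeta_{l-2i}}{\zeta_l}\Big(\frac{\pi\beta}2\Big)^{2i},\qquad A_i=\frac l{l-2i}\binom{l-2i}{2i}.
\]
Here $A_0=1$ and $A_1=l(l-3)/2$. For $i\ge1$,
\[
A_i\le\frac{l(l-3)^{2i-1}}{(2i)!}\le\frac{\{l(l-3)\}^i}{(2i)!}.
\]
The sum equals $1$ at $\beta=0$. Now choose $\beta>0$ with $(\pi\beta/2)^2l(l-3)=4$. Since $1\le\zeta_{l-2i}/\zeta_l\le\pi^2/8$, the sum is at most
\[
1-2+\frac{\pi^2}8\sum_{i\ge2}\frac{4^i}{(2i)!}=-1+\frac{\pi^2}8(\cosh2-3)<0.\qedhere
\]
\end{proof}

Call a mixture $\sum_kw_kN(m_k,\Omega_k)$ on $\R^r$ \emph{admissible} if its moments of degree at most $2q+1$ are those of $N(0,I_r)$, each $\Omega_k$ is diagonal with entries in $[1/2,3/2]$, and
\[
\max_k\|m_k\|^2\le r,\qquad\sum_kw_k\|m_k\|^2\ge c_1r .
\]

\begin{lemma}\label{lem:base}
For a suitable $c_1$ and all $K\ge K_0$, there exist:
\begin{enumerate}
\item[(i)] an admissible mixture with $r\asymp K^{1/q}$ and $r\le K$, which has between $2^{-q}K$ and $K$ components, equal weights, and $\|m_k-m_{k'}\|^2\ge cr$ for $k\ne k'$;
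\item[(ii)] an admissible mixture with $r=\rho_q(\lfloor K/(2q+2)\rfloor)$, which has at most $K$ components and equal covariances.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\cS$ consist of the finite sums of vectors $(F_3,\dots,F_{2q+1})(\alpha,\beta)$ with $\alpha\ne0$. Since $F_l(\lambda\alpha,\lambda^2\beta)=\lambda^lF_l(\alpha,\beta)$, Lemmas \ref{lem:semi} and \ref{lem:sign} show that some nonempty sum vanishes. So there are $(\alpha_a,\beta_a)_{a\le A}$, depending only on $q$, with all $\alpha_a\ne0$ and
\begin{equation}\label{eq:cosh}
\sum_a\log\cosh(\alpha_au+\beta_au^2)=\frac{v_0u^2}2+O(u^{2q+2}),\qquad v_0=\sum_a\alpha_a^2 .
\end{equation}
After rescaling $u$, we may assume that $\sum_a|\alpha_a|\le1$ and $v_0+2\sum_a|\beta_a|\le1/2$.

Take the largest $m$ with $2^{mq+1}\le K$, and put $r=\lfloor2^m/A\rfloor$. Arrange $rA$ of the signs \eqref{eq:bch} in an $r\times A$ array. Multiply them by fixed signs $\tau_{ja}$, to be chosen below, and call the result $(\sigma_{ja})$. To each sample point attach the Gaussian whose coordinates $j\in[r]$ are independent with
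\[
\text{mean }\sum_a\alpha_a\sigma_{ja}\qquad\text{and variance }\ 1-v_0+2\sum_a\beta_a\sigma_{ja}.
\]
The moment generating function of the equally weighted mixture is
\[
e^{(1-v_0)\|u\|^2/2}\;\E_\sigma\exp\Big\{\sum_{j,a}\sigma_{ja}(\alpha_au_j+\beta_au_j^2)\Big\}.
\]
Inside the expectation, each Taylor coefficient of degree at most $2q+1$ in $u$ is a polynomial of degree at most $2q+1$ in the signs. Its mean is therefore the same as for independent signs. By \eqref{eq:cosh}, the generating function agrees with $e^{\|u\|^2/2}$ through degree $2q+1$. Also $\|m_k\|^2\le r$ and $\sum_kw_k\|m_k\|^2=v_0r$. The mixture is thus admissible for every choice of $\tau$.

Choose $\tau$ uniformly at random. For large $m$, two distinct sample points differ in at least $2^m/4$ entries of the array, and hence in at least $r/4$ rows. In such a row, flipping a suitable $\tau_{ja}$ changes the difference of the two means by $4|\alpha_a|$. That difference therefore has magnitude at least $2\min_a|\alpha_a|$ with probability at least $1/2$, independently across rows. By Hoeffding's inequality, this happens in at least $r/16$ rows except with probability $e^{-r/32}$. There are at most $Cr^{2q}$ pairs, so for large $K_0$ some $\tau$ separates all of them.

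(ii) Take vectors $x_k$ that satisfy \eqref{eq:rho} with $\eta=0$. Let $\theta$ equal $\pm x_k/\|x_k\|$ with probabilities proportional to $\|x_k\|^{2q}$. Then $\E\langle\theta,v\rangle^{2q}$ is proportional to $\|v\|^{2q}$. Applying the Laplacian in $v$ repeatedly shows that $\E\langle\theta,v\rangle^{2j}$ is proportional to $\|v\|^{2j}$ for every $j\le q$. Averaging over $v$ identifies the constants, so $\theta$ has the moments of the uniform law on the sphere through degree $2q+1$.

Let $S$ be independent of $\theta$ and follow the $(q+1)$-point Gauss quadrature rule for the $\chi_r^2$ law. Its nodes are positive. They are at most $Cr$, being the eigenvalues of a Laguerre Jacobi matrix of order $q+1$ with entries $O(r)$. Thus $\sqrt S\,\theta$ takes at most $K$ values and has the moments of $N(0,I_r)$ through degree $2q+1$. For a small constant $\lambda$, the law of $\lambda\sqrt S\,\theta+N(0,(1-\lambda^2)I_r)$ is admissible.
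\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Take the relevant mixture from Lemma \ref{lem:base}, so that $r\asymp r_K$ and $r\le d^\gamma$. Put $t=2q+2$ and $D=\lceil d^{2\gamma}\rceil$.

\medskip\noindent\textbf{Step 1: The family.}
Let $h=\lfloor s/r\rfloor$ and $b=\lfloor p/s\rfloor$. Fix $rh$ disjoint sets of $b$ coordinates, and allot $h$ of these sets to each column of $U\in\R^{p\times r}$. In each of its sets, a column has a single nonzero entry $\pm h^{-1/2}$, with uniform and independent position and sign. Then $U^TU=I_r$, and $U$ has at most $s$ nonzero rows. Define
\[
P_U=\sum_kw_kN\big(Um_k,\ I+U(\Omega_k-I)U^T\big).
\]
Its components are permitted by $\Theta$, and the entries of its centers have magnitude at most $\sqrt{r/h}\le1$ for large $d$.

For independent $U$ and $U'$, the matrix $U^TU'$ is diagonal. Let $\omega$ be its largest entry in absolute value. Each diagonal entry is an average of $h$ independent symmetric variables in $\{0,\pm1\}$ of variance $1/b$. By Bernstein's inequality, its $L^{D+1}$ norm is at most $CD\{(hb)^{-1/2}+h^{-1}\}\le CDr/\sqrt d$. Hence $\|\omega\|_{L^{D+1}}\le\bar\omega:=CDr^2/\sqrt d$. Since $n^{1/t}\le d^{1/2-10\gamma}$,
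\[
\delta:=18\,r\,n^{1/t}\,\bar\omega\le Cd^{-5\gamma}\to0 .
\]

\medskip\noindent\textbf{Step 2: Hermite expansions.}
Let $\ell_k$ be the likelihood ratio of $N(m_k,\Omega_k)$ to $N(0,I_r)$, and let $\ell_k^{(l)}$ be its Hermite component of degree $l$. Norms of functions are taken in Gaussian $L^2$. For $0<\theta\le1$, the function $\sum_l\theta^l\ell_k^{(l)}$ is the likelihood ratio of $N(\theta m_k,I+\theta^2(\Omega_k-I))$. In one dimension, the likelihood ratio of $N(x,1+y)$ has squared norm $(1-y^2)^{-1/2}e^{x^2/(1-y)}$. Taking $\theta^2=1/r$ and then $\theta=1$ gives
\[
\|\ell_k^{(l)}\|^2\le9r^l,\qquad\|\ell_k\|^2\le e^{3r}.
\]
The same bounds hold for $\ell=\sum_kw_k\ell_k$. Admissibility gives $\ell^{(0)}=1$ and $\ell^{(l)}=0$ for $1\le l<t$.

Let $y\sim N(0,I_p)$. Because $U^TU'$ is diagonal, the orthonormal Hermite polynomials satisfy $\E H_\alpha(U^Ty)H_\beta(U'^Ty)=1_{\alpha=\beta}\prod_a(U^TU')_{aa}^{\alpha_a}$. Components of different degrees are therefore orthogonal, and
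\begin{equation}\label{eq:corr}
\big|\E\,\ell_k^{(l)}(U^Ty)\,\ell_{k'}^{(l)}(U'^Ty)\big|\le9(r\omega)^l .
\end{equation}

\medskip\noindent\textbf{Step 3: Part (b).}
The likelihood ratio of $\PP_1$ to $\PP_0$ is $G=\E_U\prod_i\ell(U^TY_i)$. Let $G^{\le D}$ be its projection onto polynomials of degree at most $D$. There are at most $2^jn^{j/t}$ sequences $(l_1,\dots,l_n)$ with sum $j$ whose nonzero terms are all at least $t$. By \eqref{eq:corr},
\[
\|G^{\le D}-1\|^2\le\sum_{j=t}^D2^jn^{j/t}\,\E(9r\omega)^j\le\sum_{j\ge t}\delta^j\to0 .
\]
Part (b) follows by the Cauchy--Schwarz inequality.

\medskip\noindent\textbf{Step 4: Part (a).}
We have $\E_1\langle\hM_i,M_i\rangle=\E_0\langle\hM_i,\Psi_i\rangle$, where
\[
\Psi_i=\E_U\Big[\sum_kw_k\,Um_k\,\ell_k(U^TY_i)\prod_{i'\ne i}\ell(U^TY_{i'})\Big].
\]
Expand as in Step 3. The degree $l_i$ is now unrestricted, which leaves at most $2^{j+1}n^{j/t}$ sequences with sum $j$. Also $|\langle Um_k,U'm_{k'}\rangle|\le r\omega$. Therefore
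\[
\|\Psi_i^{\le D}\|^2\le\sum_{j=0}^D2^{j+1}n^{j/t}\,\E(9r\omega)^{j+1}\le2\delta .
\]
Write $\mathcal R_j=\E_j\|\hM-M\|_n^2$. Since $\mathcal R_0=\E_0\|\hM\|_n^2$, we obtain
\[
\mathcal R_1\ge\E_1\|M\|_n^2-2\E_1\langle\hM,M\rangle_n\ge c_1r-2\sqrt{2\delta\mathcal R_0}.
\]
As $\delta\to0$, this gives $\max(\mathcal R_0,\mathcal R_1)\ge c_1r/2$ for large $d$.

\medskip\noindent\textbf{Step 5: Part (c).}
By Markov's inequality, $\PP(\omega>e\bar\omega)\le e^{-D}$. So there is a set of $\lceil e^{D/3}\rceil$ matrices $U$ with $\omega\le e\bar\omega$ for every pair. Put $g_U(y)=\ell(U^Ty)-1$. For distinct members of the set,
\[
|\langle g_U,g_{U'}\rangle|\le9\sum_{l\ge t}(er\bar\omega)^l\le\frac{\delta^t}n\le\frac1{2n}.
\]
Fix a query $\phi$, and suppose that $N$ members satisfy $|\langle\phi,g_U\rangle|>n^{-1/2}$. Summing the corresponding $g_U$ with suitable signs and using $\|\phi\|\le1$ gives $N^2/n\le Ne^{3r}+N^2/(2n)$. Hence $N\le2ne^{3r}$.

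Let the oracle return the mean under $N(0,I_p)$ whenever that answer is valid. For any fixed value of its internal randomness, an algorithm making at most $e^{d^\gamma}$ queries then behaves as under the null for all but $2ne^{3r+d^\gamma}$ members. This is a vanishing fraction of the set, which proves (c).

\medskip\noindent\textbf{Step 6: Part (d).}
By Hoeffding's inequality, $\|M\|_n^2\ge c_1r/2$ with $\PP_1$-probability tending to one. Reject $\PP_0$ when $\|\hM\|_n^2\ge c_1r/8$. Outside the exceptional event, this test is correct whenever $\|\hM-M\|_n^2<c_1r/8$. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

We prove a more general statement, which is also needed for Theorem \ref{thm:common}. Let $\cN_r$ be the set of $p\times n$ matrices of rank at most $r$ with at most $s$ nonzero rows. Keeping the $s$ rows of largest norm and then truncating the singular value decomposition defines a rounding map onto $\cN_r$. It satisfies \eqref{eq:round} for $\cN_r$ with $C_0=4$.

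\begin{lemma}\label{lem:incl}
If $Z$ is a difference of two elements of $\cM_K$, then $Z\in CK^{1/(2q)}(\log K)\|Z\|_n\,\cC_q$. If $Z$ is a difference of two elements of $\cN_r$, then $Z\in\sqrt{2r}\,\|Z\|_n\,\cC_1$.
\end{lemma}

\begin{proof}
We may assume that $\|Z\|_n=1$. For every $2s$-sparse unit vector $u$, the matrix $u^{\otimes q}(u^{\otimes q})^T$ belongs to $\cX$. Integration against a finitely supported positive measure is a positive functional.

In the first case, the columns of the two matrices form a set of at most $2K$ points. By the spanner theorem of \cite{ADDJS}, there is a graph on these points with $N\le CK$ edges in which any two points are joined by a path of length at most $h=C\log K$ times their distance. Let $u_e$ be the unit direction of edge $e$, which is $2s$-sparse. Then
\[
Z_i=h\sum_eb_{ie}u_e\qquad\text{with}\qquad\sum_e|b_{ie}|\le\|Z_i\| .
\]
Put $X=N^{-1}\sum_eu_e^{\otimes q}(u_e^{\otimes q})^T$. For each $b_{ie}\ne0$, let $\cL_i$ place mass $|b_{ie}|^{2q/(2q-1)}$ at the point
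\[
\mathrm{sign}(b_{ie})\,N^{-1/(2q)}\,|b_{ie}|^{-1/(2q-1)}\,u_e .
\]
This atom contributes exactly $N^{-1}u_e^{\otimes q}(u_e^{\otimes q})^T$ to the matrix in \eqref{eq:C}, so the matrix inequality holds. Next, $\cL_i(1)\le\|Z_i\|^{2q/(2q-1)}$. The average of these numbers is at most one, because $2q/(2q-1)\le2$. Finally, $\cL_i(v)=Z_i/(hN^{1/(2q)})$.

In the second case, let $\Pi$ be the projection onto the column space of $Z$. That space has dimension at most $2r$ and consists of $2s$-sparse vectors, so $X=\Pi/(2r)\in\cX$. For $Z_i\ne0$, let $\cL_i$ place mass $\|Z_i\|^2$ at $Z_i/(\sqrt{2r}\|Z_i\|^2)$. Then \eqref{eq:C} holds with $W=Z/\sqrt{2r}$.
\end{proof}

\begin{lemma}\label{lem:noise}
Let the columns $E_i$ be independent centered Gaussian vectors with covariances at most $2I$, and let $n\ge(d\log^2p)^q$. With probability at least $1-Cp^{-2}$,
\[
\|E\|_n\le3\sqrt p\qquad\text{and}\qquad\sup_{W\in\cC_q}\langle E,W\rangle_n\le C_3 .
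\]
\end{lemma}

\begin{proof}
The first bound is Gaussian concentration. The univariate polynomial $1+x^{2q}-x$ is nonnegative, so it is a sum of squares. Substituting $x=\langle v,E_i\rangle$, applying $\cL_i$ and averaging gives
\[
\langle E,W\rangle_n\le1+\tr(XQ),\qquad Q=\frac1n\sum_iE_i^{\otimes q}(E_i^{\otimes q})^T .
\]
Put $\bar Q=\E Q$. By Wick's formula and the symmetry of $X$,
\[
\tr(X\bar Q)=\frac{(2q-1)!!}n\sum_i\tr\big(X\,\mathrm{Cov}(E_i)^{\otimes q}\big)\le2^q(2q-1)!! .
\]

Suppose first that $d=s^2$. Each entry of $Q-\bar Q$ is a centered Gaussian polynomial of degree at most $2q$ with variance at most $C/n$. By hypercontractivity \cite{Jan}, its $L^m$ norm is at most $Cm^q/\sqrt n$ for $m\ge2$. Take $m=(2q+2)\log p$. Markov's inequality and a union bound show that all entries have magnitude at most $C\log^qp/\sqrt n$, with probability at least $1-p^{-2}$. On this event, $\tr\{X(Q-\bar Q)\}\le C(2s)^q\log^qp/\sqrt n\le C$ for all $X\in\cX$.

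Suppose now that $d=p$. With probability at least $1-p^{-2}$, all $\|E_i\|^2$ are at most $T=C(p+\log n)$. Let $H=\bar Q+I$. The independent positive semidefinite matrices
\[
n^{-1}H^{-1/2}E_i^{\otimes q}(E_i^{\otimes q})^TH^{-1/2}\,1\{\|E_i\|^2\le T\}
\]
have norm at most $R=T^q/n\le C/\log p$, and their expectations sum to at most $I$. By the matrix Chernoff bound \cite{Tro}, their sum has norm above $y\ge e$ with probability at most $p^q(e/y)^{y/R}$. Hence $Q\preceq CH$ with probability at least $1-2p^{-2}$, and then $\tr(XQ)\le C$ on $\cX$.
\end{proof}

\begin{proposition}\label{prop:iter}
Let $Y=M+\Xi+E$, where $\Xi$ is deterministic with $\|\Xi\|_n\le2$, and $E$ and $n$ are as in Lemma \ref{lem:noise}. Suppose either that $M\in\cM_K$ and $\Lambda=CK^{1/(2q)}\log K$, or that $M\in\cN_r$, $q=1$ and $\Lambda=\sqrt{2r}$. Then the iteration of Section \ref{sec:est}, with the corresponding rounding map, satisfies $\E\|\hM-M\|_n^2\le C\Lambda^2$.
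\end{proposition}

\begin{proof}
Work on the event of Lemma \ref{lem:noise}. We show by induction that $\|M^j-M\|_n\le R_j$. For $j=0$, this follows from \eqref{eq:round} and $\|Y-M\|_n\le5\sqrt p$.

If the claim holds at $j$, then $Z=M-M^j$ is feasible by Lemma \ref{lem:incl}. Put $x=\|\widehat Z-Z\|_n$. Comparing the objective values at $\widehat Z$ and $Z$ gives
\[
x^2\le2\langle\Xi+E,\widehat Z-Z\rangle_n+1\le4x+4C_3\Lambda R_j+1 .
\]
So $x\le5+2\sqrt{C_3\Lambda R_j}$. By \eqref{eq:round}, for $C_1$ large enough,
\[
\|M^{j+1}-M\|_n\le C_0x\le R_j/2+5C_0+2C_0^2C_3\Lambda\le R_{j+1}.
\]
On this event the output is therefore $M^J$, and its error is at most $R_J\le1+2C_1\Lambda$.

On every outcome, the output rule ensures that $\|\hM-M\|_n\le C(\Lambda+\sqrt p+\|E\|_n)$. The exceptional event has probability at most $Cp^{-2}$. By the Cauchy--Schwarz inequality, it contributes at most $C\Lambda^2$ to the risk.
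\end{proof}

Theorem \ref{thm:upper} is the first case of Proposition \ref{prop:iter} with $\Xi=0$. \qed

\section{Proofs for Section 3}

\subsection{Proof of Theorem \ref{thm:cub}}

Call a random variable a \emph{block} if it has the form $\sum_ia_i(\chi)\sigma_i$. Here the sum is finite, $\chi$ and the $\sigma_i$ are independent uniform signs, and the $a_i(\pm1)$ are real numbers. A block is symmetric, and its moment generating function is
\[
\frac12\prod_i\cosh(a_i(1)u)+\frac12\prod_i\cosh(a_i(-1)u).
\]

\medskip\noindent\textbf{Step 1: One coordinate.}
We find a finite sum $\xi$ of independent blocks that has the moments of $N(0,1)$ through degree $2q+1$. For $q=1$, a single sign suffices. For $q\ge2$, put $w=u^2$. Let $\cS$ be the set of vectors of coefficients of $w^2,\dots,w^q$ in $\log\E e^{u\xi}$, as $\xi$ ranges over all such sums. This set is closed under addition and under the dilations induced by scaling $\xi$.

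Fix $\alpha\in\R$ and $\beta\ge0$. Below, $o(1)$ refers to each coefficient of $w^2,\dots,w^q$ as $N\to\infty$. A sum of $N$ signs with weight $(24\beta/N)^{1/4}$ has cumulant generating function $\sqrt{6\beta N}\,w-2\beta w^2+o(1)$. A sum of sufficiently many signs with equal small weights contributes any prescribed nonnegative multiple of $w$, up to $o(1)$. We can therefore choose a block whose cumulant generating functions given $\chi=1$ and $\chi=-1$ are
\[
(v_N+2\alpha)w+o(1)\qquad\text{and}\qquad v_Nw-2\beta w^2+o(1)
\]
for some $v_N$. Its unconditional cumulant generating function is
\[
(v_N+\alpha)w-\beta w^2+\log\cosh(\alpha w+\beta w^2)+o(1).
\]
The coefficient of $w^2$ tends to $\alpha^2/2-\beta$, and that of $w^l$ tends to $F_l(\alpha,\beta)$ for $l\ge3$. By Lemma \ref{lem:sign}, every coordinate takes both signs on $\cS$. Lemma \ref{lem:semi} now gives $\cS=\R^{q-1}$. In particular, some sum of blocks cancels the cumulants of orders $4,\dots,2q$ of a single sign. Adding that sign and normalizing the variance gives $\xi$.

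\medskip\noindent\textbf{Step 2: Reducing the sample space.}
A vector of $r$ independent copies of $\xi$ has the required moments. It uses $O(r)$ signs of type $\sigma$ and $O(r)$ signs of type $\chi$. Replace the former by a $(2q+1)$-wise independent family and the latter by a $q$-wise independent family, keeping the two families independent of each other.

Consider a monomial of degree at most $2q+1$ in the coordinates of the vector. Given all the $\chi$'s, it is a polynomial of degree at most $2q+1$ in the $\sigma$'s, so its conditional mean is unchanged. Only even powers of each $\sigma_i$ survive. The conditional mean is therefore a polynomial of degree at most $q$ in the squares $a_i(\chi)^2$. Each square is an affine function of one sign $\chi$. Hence the unconditional mean is unchanged as well.

By \eqref{eq:bch}, the two families can be realized on $O(r^q)$ and $O(r^{\lfloor q/2\rfloor})$ points. This proves the first claim. The moments of degree $2q$ give \eqref{eq:rho} with $\eta=0$ after rescaling the points, and the lower bound on $\rho_q(K)$ follows.

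\medskip\noindent\textbf{Step 3: The upper bound.}
Suppose that \eqref{eq:rho} holds with $\eta=0$, and let $g\sim N(0,I_r)$. Then $\sum_kf(x_k)^2=\E f(g)^2/(2q-1)!!$ for every form $f$ of degree $q$. Evaluation at the $x_k$ is thus injective on such forms, so $K\ge\binom{r+q-1}q$. \qed

\subsection{Proof of Theorem \ref{thm:common}}

Let $S$ be the joint support of the centers. Let $\nu$ be the empirical distribution of the columns of $M$, with weights $\pi_k$, mean $\bar\mu$ and cumulant tensors $\kappa_l$. For $l\ge3$, $\kappa_l$ is also a cumulant tensor of $\nu*N(0,\Sigma)$, whose moment tensors are $n^{-1}\sum_i\E Y_i^{\otimes l}$.

Split $[n]$ into sets $A$ and $B$ by independent fair coins. We estimate the columns in $B$ using a subspace computed from $A$, and then exchange the roles. The assumption on $\eta$ gives $n\ge4C_2^2K^{4q}(s\log p)^{2q}$. In particular, $|A|,|B|\ge n/4$ with probability at least $1-Cp^{-2}$.

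\medskip\noindent\textbf{Step 1: Estimating the cumulants.}
For $1\le l\le2q$, estimate the $l$th moment tensor by $(2/n)\sum_{i\in A}Y_i^{\otimes l}$. Given the split, apply hypercontractivity as in Lemma \ref{lem:noise}, and apply Hoeffding's inequality to the conditional mean. With probability at least $1-Cp^{-2}$, every entry of order $l$ has error at most $CL^l\log^qp/\sqrt n$. The true entries have magnitude at most $CL^l$. Substitution in the moment--cumulant formulas therefore estimates every entry of $\kappa_3,\dots,\kappa_{2q}$ within
\[
\tau=CL^{2q}\log^qp/\sqrt n .
\]
Work on this event. Set to zero all estimated entries of magnitude at most $\tau$. The resulting tensor $\tilde\kappa_l$ is supported on $S^l$ and satisfies $\|\tilde\kappa_l-\kappa_l\|_F\le\zeta:=2\tau s^q$.

Unfold each $\tilde\kappa_l$ as a $p\times p^{l-1}$ matrix. Let $V$ be the span, over $3\le l\le2q$, of the left singular vectors with singular value above $\zeta$. For $q=1$, take $V=\{0\}$. The unfolded $\kappa_l$ has rank at most $K$. By Weyl's inequality, $\dim V\le2qK$. Moreover, $V\subset\R^S$ and
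\begin{equation}\label{eq:small}
|\langle\kappa_l,v^{\otimes l}\rangle|\le2\zeta\|v\|^l\qquad\text{for }v\perp V,\ 3\le l\le2q .
\end{equation}

\medskip\noindent\textbf{Step 2: The complement has low rank.}
Let $P$ be the projection onto $V^\perp$, and put $\Gamma=P\,\mathrm{Cov}(\nu)P$. Let $H$ be the span of the eigenvectors of $\Gamma$ with eigenvalue at least $1/K$. If $v\in H$ and $v^T\Gamma v=1$, then $\|v\|^2\le K$. Under $\nu$, the variable $\langle v,\mu-\bar\mu\rangle$ has mean zero and variance one. By \eqref{eq:small}, its cumulants of orders $3,\dots,2q$ have magnitude at most $2\zeta K^q$. For $C_2$ large, it follows that
\[
\Big|\frac1{(2q-1)!!}\sum_k\pi_k\langle v,\mu_k-\bar\mu\rangle^{2q}-1\Big|\le C\zeta K^q\le\eta .
\]
This is \eqref{eq:rho} on $H$ with the inner product given by $\Gamma$. Hence $\dim H\le\rho_q(K,\eta)\le r$.

Write $PM=M'+\Xi$, where $M'_i=P\bar\mu+P_H(M_i-\bar\mu)$. Since $P$ preserves $\R^S$ and $H\subset\R^S$, we have $M'\in\cN_{r+1}$. The matrix $\Gamma$ has rank at most $K$, so its eigenvalues below $1/K$ sum to at most one. Thus $\|\Xi\|_F^2\le n\le4|B|$.

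\medskip\noindent\textbf{Step 3: Estimating the two parts.}
Given the split and the observations in $A$, the projected noise columns in $B$ are independent centered Gaussians with covariances at most $2I$. The second case of Proposition \ref{prop:iter} estimates the columns of $PM$ in $B$ with risk at most $Cr$.

Next, express the columns of $P_VY$ in an orthonormal basis of $V$, padded with zeros to dimension $p'=2qK$. Apply the first case of Proposition \ref{prop:iter}, with $3q$ in place of $q$ and with dimension and sparsity both equal to $p'$. Its condition $|B|\ge(p'\log^2p')^{3q}$ holds because $|B|\ge C_2^2K^{4q}$. By Theorem \ref{thm:cub}, the risk is at most
\[
CK^{1/(3q)}\log^2K\le C\rho_q(K)\le Cr .
\]

Add the two estimates, and repeat with $A$ and $B$ exchanged. If a half is too small or $\dim V>2qK$, use $Y$ instead. Finally, project the result onto the $\|\cdot\|_n$-ball of radius $3\sqrt p$ around $Y$. This does not increase the error when $\|E\|_n\le3\sqrt p$, and it always bounds the error by $3\sqrt p+\|E\|_n$. The exceptional events have total probability at most $Cp^{-2}$, so they add at most $C$ to the risk.

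\medskip\noindent\textbf{Step 4: Small $\eta$.}
Suppose that $\rho_q(K,\eta)>\rho_q(K)$ for arbitrarily small $\eta$. Projecting the vectors in \eqref{eq:rho} gives solutions in dimension $\rho_q(K)+1$, and these satisfy $\|x_k\|^{2q}\le2$. A convergent subsequence gives a solution with $\eta=0$, a contradiction. \qed

\subsection{Proof of Theorem \ref{thm:clust}}

(a) Call $i$ bad if $\|\hM_i-M_i\|\ge\Delta/2$. The number $b$ of bad observations is at most $4\|\hM-M\|_F^2/\Delta^2$. Assign each distinct column of $\hM$ to a nearest true center. If $u$ true centers receive no column, then all their observations are bad, so $un_{\min}\le b$. Since $\hM$ has at most $K$ distinct columns, at most $u$ true centers receive more than one. Match each center that receives exactly one column to that column. This gives
\[
n\,d_H(\hat z,z)\le b+un_{\max}\le2b\,n_{\max}/n_{\min},
\]
and Theorem \ref{thm:upper} completes the proof.

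(b) The first assertion is Lemma \ref{lem:base}(i), since $U$ is an isometry. Given $\hat z$, let $T$ be the maximum of $2\langle Y,A\rangle_n-\|A\|_n^2$ over those $A\in\cM_K$ that are constant on the estimated clusters. It is computed by keeping the $s$ largest entries of each cluster average.

The set $\cM_K$ is a union of at most $K^n\binom ps^K$ subspaces of dimension at most $Ks$. By \eqref{eq:sub} and $n\ge Ks\log p$, under either hypothesis and with probability tending to one,
\[
|\langle E,A\rangle_n|\le C\sqrt{\log K}\,\|A\|_n\qquad\text{for all }A\in\cM_K .
\]
Under $\PP_0$, this gives $T\le C\log K$.

Under $\PP_1$, let $A_i$ be the true center matched to $\hat z_i$ by an optimal permutation, giving unused labels the center zero. Then $\|A\|_n^2\le r$ and $\|A-M\|_n^2\le4r\,d_H(\hat z,z)$. With probability tending to one,
\begin{align*}
T&\ge\|M\|_n^2-\|A-M\|_n^2-C\sqrt{r\log K}\\
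&\ge\{c_1/2-4d_H(\hat z,z)\}\,r-C\sqrt{r\log K}.
\end{align*}
Recall that $r\asymp K^{1/q}$. If $K_0$ is large and $c\le c_1/32$, then rejecting $\PP_0$ when $T\ge c_1r/4$ has total error at most $0.01+o(1)$. \qed

\end{document}
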